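\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\meq}{m_{\mathrm{eq}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Est}{\operatorname{Est}}

\begin{document}

\title[Radial Crossings and Simulation Complexity]
{Probabilistic Robustness Analysis --- Radial Crossings and Simulation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Zhou and Aravena showed that the robustness curve of an uncertain system can be estimated with fewer than $1+d\ln\lambda$ batches of $N$ simulations on average. Here $d$ is the uncertainty dimension and $\lambda$ is the ratio of the largest to the smallest radius. We lower this cost while keeping the estimate unbiased, with variance at most $1/(4N)$, at every radius. For star-shaped uncertainty sets and any measurable requirement, $O(1+\kappa+d\ln\lambda/\sqrt N)$ batches suffice, where $\kappa$ is the mean number of times that a ray passes between acceptable and unacceptable systems. The algorithm need not know $\kappa$, which for common stability problems is bounded in terms of the system order alone.

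For $d\ge2$, $N\ge64$ and $k\ge2$, we prove that the least worst-case cost over requirements with at most $k$ crossings per ray has the exact order $1+\min(k,d\ln\lambda)+d\ln\lambda/\sqrt N$. The constant in the upper bound is absolute but large. A second, nonadaptive algorithm uses $1+\frac d2\ln\lambda$ batches for every requirement. For $d\ge2$, this worst-case value is optimal as $N\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Randomized methods are now a standard way to assess control systems whose worst-case analysis is too expensive or too pessimistic (see, e.g., \cite{BLT,C0,CZA}). A basic object in this approach is the proportion
\[
\PP(r)=\vol\{X\in\BB_r\mid\text{the robustness requirement holds for }X\}/\vol(\BB_r),
\]
where $\BB_r\subset\mathbb R^d$ is the uncertainty bounding set of radius $r$. Its running infimum $\mathscr P(r)=\inf_{0<\rho\le r}\PP(\rho)$ is the {\it robustness function} of Barmish, Lagoa and Tempo \cite{BLT}. Since $\PP$ need not be monotone, it has to be estimated throughout an interval $[a/\lambda,a]$. The cost is measured in {\it simulations}, that is, evaluations of the requirement at single points.

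The sample reuse algorithm of \cite{C0} supplies each point of a grid of radii with $N$ independent samples. The main theorem of Chen, Zhou and Aravena \cite[Theorem 1]{CZA} states that, on any grid, its expected number of simulations is $N\meq$ with
\begin{equation}\label{old}
\meq<1+d\ln\lambda .
\end{equation}
The bound was extended to general nested sets in \cite{CAZ}, with the logarithm of the volume ratio in place of $d\ln\lambda$. In \cite{Stat}, sampling along rays gives the bound $1+\ln\lambda$ for a different robustness measure, from which $\PP$ is recovered by an integral transform. The coefficients of that transform grow with $d$. Our lower bounds show that no method can estimate $\PP$ at a dimension-free cost for arbitrary requirements if the accuracy is to be preserved. To our knowledge, \eqref{old} has remained the best general bound for $\PP$ itself.

In this paper we show that the leading term of the cost is governed by the mean number $\kappa$ of boundary crossings along a ray. We keep the estimates unbiased with variance at most $1/(4N)$, which is the worst-case variance for $N$ independent samples, and we reduce the number of simulations from $N(1+d\ln\lambda)$ to
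\[
O\bigl((1+\kappa)N+\sqrt N\,d\ln\lambda\bigr).
\]
Only measurability of the requirement is assumed, and the algorithm adapts to $\kappa$ by itself. For $d\ge2$ and $N\ge64$, it is optimal up to a constant factor on the class of requirements with at most $k$ crossings per ray, for every $k\ge2$. We also show that the coefficient of $d\ln\lambda$ in \eqref{old} can be halved for all requirements. For $d\ge 2$ and $N\to\infty$, it cannot be lowered further.

Several of our tools are borrowed. Searching along random rays is the idea of directional simulation in structural reliability \cite{Bj}. When the requirement is monotone along rays, the problem is related to learning a distribution function from threshold queries \cite{OGKG}. We truncate bisection at random, as in unbiased multilevel simulation \cite{RG}, and we locate hidden intervals by a variant of the shrinkage step of slice sampling \cite{Neal}. Our search trees are alphabetic codes \cite{GM}, and our allocation rule is a barrier argument in the spirit of \cite{BSS}. The halving result rests on importance sampling for several expectations at once, for which Beh and Morio \cite{BM} characterize the optimal densities when the integrands are given. The main new ingredient is an unbiased estimator of a binary string whose cost and weighted variance are linear in the number of changes, with no logarithmic loss.

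Section \ref{secENGP} states the two upper bounds, and Section \ref{secLimits} the matching lower bounds. Section \ref{secAlg} describes the radial algorithm and derives a confidence band. All theorems are proved in the Appendices.

\section{Equivalent Number of Grid Points}\label{secENGP}

As in \cite{CZA}, the bounding sets are homogeneous and star-shaped. That is, $\BB_r=r\BB_1$, where $\BB_1$ is a bounded Borel set of positive volume and $c\BB_1\subseteq\BB_1$ for $0\le c\le1$. A {\it requirement} is a measurable function $\II:\mathbb R^d\to\{0,1\}$, with $\II(X)=1$ when the system is acceptable. We fix $a>0$, $\lambda>1$ and an integer $N\ge1$, and write
\[
L=d\ln\lambda .
\]
An algorithm has {\it accuracy $N$} at radius $r$ if its output satisfies
\begin{equation}\label{acc}
\EE[\hP(r)]=\PP(r),\qquad \Var[\hP(r)]\le\frac1{4N}.
\end{equation}
Following \cite{CZA}, its {\it equivalent number of grid points} $\meq$ is the expected number of simulations divided by $N$. Arithmetic and the generation of random points are not counted.

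To define the crossing number, let $n=\lceil L/\ln2\rceil$ and $\rho_j=a\lambda^{j/n-1}$ for $0\le j\le n$. Divide $\BB_a$ into a core and $n$ shells,
\[
\Sh_0=\BB_{\rho_0},\qquad \Sh_j=\BB_{\rho_j}\setminus\BB_{\rho_{j-1}},\quad j=1,\dots,n.
\]
A {\it radial sample} consists of independent uniform points $X_0\in\Sh_0$ and $X_1\in\Sh_1$, together with the points $X_j=\lambda^{(j-1)/n}X_1$ for $2\le j\le n$. Each $X_j$ is uniform in $\Sh_j$, and $X_1,\dots,X_n$ lie on one ray. The {\it mean crossing number} is
\[
\kappa=\EE\bigl[\#\{1\le j<n\mid \II(X_j)\ne\II(X_{j+1})\}\bigr].
\]
It is defined for every requirement, and $\kappa\le n-1<L/\ln2$. Our main result is the following.

\begin{theorem}\label{main}
For an arbitrary requirement, the radial algorithm of Section \ref{secAlg}, which is not given $\kappa$, has accuracy $N$ at every $r\in[a/\lambda,a]$ and satisfies
\[
\meq\le C\left(1+\kappa+\frac{d\ln\lambda}{\sqrt N}\right),
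\]
where $C$ is an absolute constant. One can take $C=2.1\times10^5$.
\end{theorem}

The proof is in Appendix \ref{appMain}. The theorem has three consequences.

\begin{description}
\item[(a)] If $\kappa$ is bounded and $N\ge L^2$, then $\meq$ is bounded independently of the dimension and of the range of radii.
\item[(b)] For $L\ge1$, the bound is smaller than \eqref{old} by a factor of order $\min\{L/(1+\kappa),\sqrt N\}$.
\item[(c)] For every requirement, the bound is $O(1+L)$.
\end{description}

\begin{remark}
Many control requirements have a crossing number that does not grow with $d$ or $\lambda$. If the acceptable set is convex and contains the origin, then $\kappa\le1$.

If a nonzero polynomial $f$ vanishes on the boundary of the acceptable set, then $\kappa\le\deg f$. Indeed, almost surely $f(X_j)\ne0$ for all $j$, and each crossing then gives a zero of $f$ strictly between two consecutive points of the ray.

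For example, consider Hurwitz stability with a stable nominal system. For a real monic polynomial of degree $\ell$ with coefficients affine in $X$, the Hurwitz determinant serves as $f$, so $\kappa\le\ell$. For a real $\ell\times\ell$ state matrix affine in $X$, with eigenvalues $s_i$, the polynomial $f=\prod_{i\le j}(s_i+s_j)$ gives $\kappa\le\ell(\ell+1)/2$.
\end{remark}

We have not optimized $C$, so Theorem \ref{main} improves the order of growth and not the numerical bound for moderate $L$. The next result improves \eqref{old} for all $d$ and $\lambda$. For a grid $r_1<\dots<r_m$, define
\begin{equation}\label{Sigma}
\Sigma=1+\sum_{i=1}^{m-1}\frac{r_{i+1}^d-r_i^d}{r_{i+1}^d+r_i^d}
=1+\sum_{i=1}^{m-1}\tanh\left(\frac d2\ln\frac{r_{i+1}}{r_i}\right).
\end{equation}

\begin{theorem}\label{half}
There are nonadaptive algorithms with the following properties for an arbitrary requirement.
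\begin{description}
\item[(I)] Accuracy $N$ is attained at every $r\in[a/\lambda,a]$ with $\meq=1+\frac d2\ln\lambda$.
\item[(II)] For any grid $a/\lambda=r_1<\dots<r_m=a$, accuracy $N$ is attained at the grid points with $\meq=\Sigma<1+\frac d2\ln\lambda$.
\item[(III)] In both cases, at the radii concerned and for all $\epsilon>0$,
\[
\Pr\{|\hP(r)-\PP(r)|\ge\epsilon\}\le2\exp\left(-\frac{2N\epsilon^2}{1+4\epsilon/3}\right).
\]
\end{description}
\end{theorem}

The algorithms and the proof are in Appendix \ref{appHalf}. For the example $d=1800$, $\lambda=10$ of \cite{CZA}, the bound falls from about $4146$ to about $2073$.

\begin{remark}
Our algorithms use weighted observations. They do not deliver $N$ independent uniform samples for each radius. Condition \eqref{acc} matches the worst-case variance of sample reuse, and we do not claim its smaller variance $\PP(r)(1-\PP(r))/N$ when $\PP(r)$ is near $0$ or $1$.
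\end{remark}

\section{The Limits of Simulation}\label{secLimits}

We now allow any randomized algorithm that learns about the requirement only through simulations. It may choose its points and its stopping time adaptively, and it may be biased. We ask only that
\begin{equation}\label{mse}
\EE\bigl[(\hP(r)-\PP(r))^2\bigr]\le\frac1{4N}.
\end{equation}
Let $\CC_k$ be the class of requirements such that, for every $X$, the function $t\mapsto\II(tX)$ changes value at most $k$ times on $(0,\infty)$. Let $\CC_\infty$ be the class of all requirements. Define
\[
m^*(k)=\inf\ \sup_{\II\in\CC_k}\meq ,
\]
where the infimum is over algorithms satisfying \eqref{mse} for all $r\in[a/\lambda,a]$ and all $\II\in\CC_k$.

\begin{theorem}\label{lower}
Let $d\ge2$ and $N\ge64$.
\begin{description}
\item[(I)] For every integer $k\ge2$,
\[
\frac1{32}\le\frac{m^*(k)}{1+\min(k,L)+L/\sqrt N}\le2C .
\]
\item[(II)] $\displaystyle (1-7N^{-1/3})\Bigl(1+\frac L2\Bigr)\le m^*(\infty)\le1+\frac L2$.
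\item[(III)] If an algorithm satisfies \eqref{mse} on a grid of $m$ radii for every requirement, then $\sup_{\II}\meq\ge\Sigma-3m/\sqrt N$.
\end{description}
\end{theorem}

The proof is in Appendix \ref{appLower}. By (I), none of the three terms in Theorem \ref{main} can be removed. By (II) and (III), both values in Theorem \ref{half} are optimal in the limit $N\to\infty$.

\section{New Techniques of Radial Sampling}\label{secAlg}

A radial sample defines a binary string $\xi=(\xi_0,\dots,\xi_n)$ with $\xi_j=\II(X_j)$. Reading an entry costs one simulation. Let $k(\xi)$ be the number of indices $j$ with $\xi_j\ne\xi_{j+1}$, so that $\EE[k(\xi)]\le1+\kappa$.

Plain bisection has two defects. It spends about $\log_2n$ reads on each change, and it overlooks changes that lie between two equal entries. We remove the first defect by random truncation and the second by a recursive random test. The outcome is a bound on a weighted sum of variances. A pilot run then selects weights that control the variance in every shell.

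\subsection{Data Structure}

Let $\nu=(\nu_0,\dots,\nu_n)\in(0,1]^{n+1}$ be given weights, with sum $K$. Lay intervals of lengths $\nu_0,\dots,\nu_n$ end to end, starting at $0$. Inside the $j$-th one choose, by any fixed rule, a half-open dyadic interval $\Lambda_j$ with
\[
\nu_j/4<|\Lambda_j|\le\nu_j/2 .
\]
Take the unit intervals of $[0,\lceil K\rceil)$ as {\it roots}, and split an interval into its two halves whenever it properly contains some $\Lambda_j$. The intervals obtained are the {\it nodes} of a finite forest, and each $\Lambda_j$ is a leaf.

Define $\chi:[0,\lceil K\rceil]\to\{0,1\}$ by $\chi(x)=\xi_j$, where $j$ is the largest index with $\min\Lambda_j\le x$, or $j=0$ if there is none. Then $\chi$ is constant on each leaf and has $k(\xi)$ jumps. One value of $\chi$ costs one read.

A node $I=[u,v)$ is {\it even} if $\chi(u)=\chi(v)$, and {\it odd} otherwise. Every node $I$ other than a leaf is partitioned into {\it pieces} $P$, each with a {\it color} $c_P$, as follows.
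\begin{description}
\item[Even node] The pieces are the two halves of $I$, both with color $\chi(u)$.
\item[Odd node] Exactly one half is odd. Declare the even half a piece and repeat on the odd half, until an odd leaf is reached. This leaf is the last piece. The color of each piece is the value of $\chi$ at its left endpoint.
\end{description}
The {\it depth} of a piece is $h(P)=\log_2(|I|/|P|)$. Once $\chi(u)$ and $\chi(v)$ are known, at most $h$ reads determine all pieces of depth at most $h$ and their colors.

\subsection{Estimation Along One Ray}\label{secRay}

The procedure $\Est(I)$ returns a random function supported on the node $I$ and constant on leaves. Every draw, including those in recursive calls, uses fresh randomness.

\begin{description}
\item[Step (1)] If $I$ is a leaf, read its value and return $\chi\one_I$. Otherwise read $\chi$ at both endpoints of $I$.
\item[Step (2)] Draw a positive integer $G$ with $\Pr\{G\ge h\}=(2/3)^{h-1}$ for $h\ge1$. Find the pieces of depth at most $G$ and put
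\[
g=\sum_{P:\,h(P)\le G}(3/2)^{h(P)-1}c_P\one_P .
\]
\item[Step (3)] Let $W=\emptyset$. Draw $s$ uniformly in $I$, find the piece $P$ containing $s$, and read $\chi(s)$. If $\chi(s)\ne c_P$, set $J=P$ and repeat the following:

$\diamond$ Add $J$ to $W$. Draw $z$ uniformly in $J$ and read $\chi(z)$.

$\diamond$ If $\chi(z)\ne c_P$, leave the loop. Otherwise replace $J$ by its half containing $s$.
\item[Step (4)] With $P$ as in Step (3), return
\[
g+\sum_{J\in W}\frac{|I|}{|J|}\bigl(\Est(J)-c_P\one_J\bigr).
\]
\end{description}

The loop ends at the latest at the leaf containing $s$. Recursive calls are made on strictly smaller nodes, so the procedure terminates. We run it once on each root, and let $\widehat\xi_j$ be the value obtained on $\Lambda_j$.

The pilot run needs an explicit variance bound. Let $p(J,c)$ be the fraction of $J$ on which $\chi\ne c$. If the node $J$ is contained in a piece $P$ of $I$, put
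\begin{equation}\label{pi}
\pi(I,J)=p(J,c_P)\prod_{J\subsetneq J'\subseteq P}\bigl(1-p(J',c_P)\bigr),
\end{equation}
where the product runs over nodes. Otherwise put $\pi(I,J)=0$. Let $\mu_J=1$ for roots and $\mu_J=\sum_I\mu_I\pi(I,J)$ for other nodes. Let $b_I$ be the function equal to $(3/2)^{h(P)-1}-1$ on each piece $P$ of $I$, with $b_I=0$ for a leaf. Finally, set
\begin{equation}\label{U}
U(x)=\sum_{I\ni x}\mu_I\,\frac{3+b_I(x)}{|I|},
\end{equation}
and let $U_j(\xi,\nu)$ be the constant value of $U$ on $\Lambda_j$. When the whole string has been read, these numbers can be computed without further simulations.

\begin{theorem}\label{ray}
For every binary string $\xi$ and every $\nu\in(0,1]^{n+1}$, the following hold.
\begin{description}
\item[(I)] $\EE[\widehat\xi_j]=\xi_j$ and $\Var[\widehat\xi_j]\le U_j(\xi,\nu)$ for all $j$.
\item[(II)] $\nu_jU_j(\xi,\nu)\le28$ for all $j$, and $\sum_j\nu_jU_j(\xi,\nu)\le16\,(K+1+4k(\xi))$.
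\item[(III)] The expected number of reads is at most $9\,(K+1+4k(\xi))$.
\end{description}
\end{theorem}

The proof is in Appendix \ref{appRay}.

\subsection{The Radial Algorithm}

Let $T=\lceil43\sqrt N\rceil$ and $w_j(r)=\vol(\Sh_j)/\vol(\BB_r)$. In this subsection, the superscript $i$ is an index.

\begin{description}
\item[Initialization] Set $y_j^{1}=T$ for $j=0,\dots,n$.
\item[Pilot run] For $i=1,\dots,T$, set $\nu_j^{i}=1/y_j^{i}$. Draw a new radial sample, read its whole string $\xi^i$, and update
\begin{equation}\label{update}
y_j^{i+1}=y_j^{i}+1-\frac{U_j(\xi^i,\nu^i)}{56},\qquad j=0,\dots,n .
\end{equation}
\item[Main run] For each $i=1,\dots,T$, draw $T$ new radial samples. Apply the procedure of Section \ref{secRay} to each of them with the weights $\nu^i$, and form the function
\[
Z(r)=\sum_{j=0}^n w_j(r)\,\one\{X_j\in\BB_r\}\,\widehat\xi_j .
\]
\item[Output] $\hP(r)$ is the average of these $T^2$ functions.
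\end{description}

The number $y_j^i$ measures how much variance shell $j$ can still absorb. When it decreases, the shell receives more weight. Lemma \ref{barrier} below shows that $y_j^i\ge1$, so the weights are admissible.

\subsection{Confidence Band}

Taking medians of independent runs gives a guarantee for the whole curve.

\begin{theorem}\label{band}
Let $\epsilon,\delta\in(0,1)$ and $m=1+\lceil2L/\epsilon\rceil$. For an arbitrary requirement, one can compute a function $\widetilde\PP$ such that
\[
\Pr\{|\widetilde\PP(r)-\PP(r)|\le\epsilon\ \text{ for all } r\in[a/\lambda,a]\}\ge1-\delta,
\]
with an expected number of simulations at most an absolute constant times
\[
\left(\frac{1+\kappa}{\epsilon^2}+\frac{d\ln\lambda}{\epsilon}\right)\ln\frac m\delta .
\]
\end{theorem}

The proof is in Appendix \ref{appBand}. On the same event, the infima of $\widetilde\PP$ and $\PP$ over $[a/\lambda,r]$ differ by at most $\epsilon$ for all $r$. This gives a band for $\mathscr P$ whenever the requirement holds throughout $\BB_{a/\lambda}$.

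\section{Conclusion}

At variance $1/(4N)$, the cost of a robustness curve has two parts. Resolving the crossings that are present takes on the order of $N$ simulations per crossing. Searching for hidden crossings takes on the order of $\sqrt N$ simulations per unit of $d\ln\lambda$. For $d\ge2$ and $N\ge64$, both parts are unavoidable once two crossings per ray are allowed. When nothing is known about the requirement, the optimal equivalent number of grid points tends to $1+\frac d2\ln\lambda$ as $N\to\infty$. It remains open whether the order in Theorem \ref{main} can be attained with a constant small enough for routine use.

\appendix

\section{Proof of Theorem \ref{main}}\label{appMain}

We use Theorem \ref{ray}, whose proof does not depend on this appendix. Write $U_j^i=U_j(\xi^i,\nu^i)$, $K_i=\sum_j\nu_j^i$ and $k_i=k(\xi^i)$. We begin with the pilot run.

\begin{lemma}\label{barrier}
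For every outcome of the pilot run, $1\le y_j^i\le2T$ for all $j$ and all $i\le T+1$. Moreover,
\begin{align}
\sum_{i=1}^TU_j^i&\le112\,T\qquad\text{for all }j,\label{sumU}\\
\sum_{i=1}^T(K_i+1+4k_i)&\le\frac73\Bigl(n+1+\sum_{i=1}^T(1+4k_i)\Bigr).\label{sumK}
\end{align}
\end{lemma}

\begin{proof}
If $y_j^i\ge1$ for all $j$, then Theorem \ref{ray}(II) gives $U_j^i/56\le y_j^i/2$, and hence $y_j^{i+1}\ge1$. Each update adds at most $1$, so $y_j^i\le2T$. Summing \eqref{update} gives $\sum_iU_j^i=56(2T-y_j^{T+1})$, which proves \eqref{sumU}.

Put $u=\nu_j^iU_j^i/56\in[0,\frac12]$. Then
\[
y_j^{i+1}/y_j^i=1+\nu_j^i-u\ge(1+\nu_j^i)(1-u).
\]
By concavity, $\log_2(1+t)\ge t$ on $[0,1]$ and $\log_2(1-t)\ge-2t$ on $[0,\frac12]$. Theorem \ref{ray}(II) therefore yields
\[
\sum_j\log_2\frac{y_j^{i+1}}{y_j^i}\ge K_i-\frac1{28}\sum_j\nu_j^iU_j^i
\ge\frac37(K_i+1+4k_i)-(1+4k_i).
\]
The sum of the left side over $i$ is at most $n+1$, because $y_j^{T+1}/y_j^1\le2$. This proves \eqref{sumK}.
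\end{proof}

We can now prove the theorem. Fix $r\in[a/\lambda,a]$, and let $Z_i(r)$ be one of the functions formed with the weights $\nu^i$. Each $X_j$ is uniform in $\Sh_j$. By Theorem \ref{ray}(I), the conditional mean of $Z_i(r)$ given the pilot run is
\[
\sum_j\frac{w_j(r)}{\vol(\Sh_j)}\int_{\Sh_j\cap\BB_r}\II(X)\,dX=\PP(r).
\]
Hence $\hP(r)$ is unbiased.

Let $j^*$ be the least index with $\rho_{j^*}\ge r$. Only indices $j\le j^*$ contribute to $Z_i(r)$, and
\[
\sum_{j\le j^*}w_j(r)=(\rho_{j^*}/r)^d\le\lambda^{d/n}\le2.
\]
By the Cauchy--Schwarz inequality, $Z_i(r)^2\le2\sum_{j\le j^*}w_j(r)\widehat\xi_j^{\,2}$.

The weights $\nu^i$ depend only on $\xi^1,\dots,\xi^{i-1}$. Thus, for a new string $\xi$, the pairs $(\xi,\nu^i)$ and $(\xi^i,\nu^i)$ have the same law. It follows that $\EE[\widehat\xi_j^{\,2}]\le1+\EE[U_j^i]$. By \eqref{sumU},
\[
\sum_{i=1}^T\EE[Z_i(r)^2]\le4\cdot113\,T=452\,T.
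\]
Given the pilot run, the $T^2$ terms of the average are independent and have the same nonrandom mean. Therefore
\[
\Var[\hP(r)]\le\frac1{T^4}\sum_{i=1}^TT\,\EE[Z_i(r)^2]\le\frac{452}{T^2}\le\frac1{4N},
\]
since $T^2\ge1849N$.

The pilot run uses $T(n+1)$ simulations. By Theorem \ref{ray}(III), the same equality in law, \eqref{sumK} and $\EE[k_i]\le1+\kappa$, the expected cost of the main run is at most
\[
9T\sum_{i=1}^T\EE[K_i+1+4k_i]\le21\,T\bigl(n+1+T(5+4\kappa)\bigr).
\]
Using $T\le44\sqrt N$ and $n+1\le2+L/\ln2$, we obtain
\[
\meq\le21\cdot44^2(5+4\kappa)+\frac{22\cdot44}{\sqrt N}\Bigl(2+\frac L{\ln2}\Bigr)
\le2.1\times10^5\,(1+\kappa)+\frac{1400\,L}{\sqrt N}.
\]
This completes the proof.

\section{Proof of Theorem \ref{half}}\label{appHalf}

Write $V(r)=\vol(\BB_r)$. Simulate the system at the points of a Poisson process $\Pi$ on $\BB_a$ with intensity $q>0$, and set
\[
\hP(r)=\frac12+\sum_{X\in\Pi}f_r(X),\qquad
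f_r(X)=\frac{\II(X)-\frac12}{V(r)\,q(X)}\,\one\{X\in\BB_r\}.
\]
Campbell's formulas for the mean and variance of a Poisson sum give
\[
\EE[\hP(r)]=\PP(r),\qquad
\Var[\hP(r)]=\frac1{4V(r)^2}\int_{\BB_r}\frac{dX}{q(X)},\qquad
\meq=\frac1N\int_{\BB_a}q(X)\,dX.
\]

For (I), let $V_1=V(a/\lambda)$ and $v(X)=\inf\{V(r)\mid X\in\BB_r\}$. The map $v$ carries Lebesgue measure on $\BB_r$ to Lebesgue measure on $[0,V(r)]$. Choose $q=N/V_1$ on $\BB_{a/\lambda}$ and $q=N/(2v)$ elsewhere. Then
\[
\int_{\BB_r}\frac{dX}q=\frac1N\Bigl(V_1^2+\int_{V_1}^{V(r)}2t\,dt\Bigr)=\frac{V(r)^2}N,
\qquad
\meq=1+\int_{V_1}^{V(a)}\frac{dt}{2t}=1+\frac L2 .
\]

For (II), let $V_i=V(r_i)$, $V_0=0$ and $\BB_{r_0}=\emptyset$. Choose $q=N/(V_i+V_{i-1})$ on $\BB_{r_i}\setminus\BB_{r_{i-1}}$. The integral of $1/q$ over $\BB_{r_i}$ telescopes to $V_i^2/N$, and
\[
\meq=\sum_{i=1}^m\frac{V_i-V_{i-1}}{V_i+V_{i-1}}=\Sigma .
\]
Since $\tanh t<t$ for $t>0$, we have $\Sigma<1+L/2$.

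For (III), both choices give $|f_r|\le1/N$ and $\int f_r^2q=1/(4N)$ at the radii concerned. Hence, for $|t|<3N$,
\[
\ln\EE\bigl[e^{t(\hP(r)-\PP(r))}\bigr]=\int(e^{tf_r}-1-tf_r)\,q\,dX\le\frac{t^2}{8N(1-|t|/(3N))}.
\]
Markov's inequality with $t=\pm4N\epsilon/(1+4\epsilon/3)$ finishes the proof.

\section{Proof of Theorem \ref{lower}}\label{appLower}

We need two lower bounds. The first reflects the cost of finding a thin unacceptable shell.

\begin{lemma}\label{thin}
If $N\ge16$ and $k\ge2$, then $Nm^*(k)\ge\frac34\lfloor L\sqrt N/4\rfloor$.
\end{lemma}

\begin{proof}
Let $\omega=4/\sqrt N\le1$ and $t_i=(a/\lambda)e^{i\omega/d}$. For $1\le i\le\lfloor L/\omega\rfloor$, let $\II_i$ be the requirement that fails exactly on $\BB_{t_i}\setminus\BB_{t_{i-1}}$. It belongs to $\CC_2$. Its value of $\PP(t_i)$ differs from that of the constant requirement $\II\equiv1$ by $\Delta=1-e^{-\omega}\ge2/\sqrt N$.

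Run an admissible algorithm on both requirements with the same random seed. Let $E_i$ be the event that the run on $\II\equiv1$ makes no simulation in the $i$-th shell. On $E_i$ the two outputs coincide, so their squared errors at $t_i$ add up to at least $\Delta^2/2$. By \eqref{mse}, $\Pr(E_i)\Delta^2/2\le1/(2N)$, and thus $\Pr(E_i)\le\frac14$. The shells are disjoint, so the expected cost on $\II\equiv1$ is at least $\frac34\lfloor L/\omega\rfloor$.
\end{proof}

The second reflects the cost of estimating independent proportions in several shells.

\begin{lemma}\label{bayes}
Let $d\ge2$, $m\ge1$ and $\beta>1$. Suppose that an algorithm satisfies \eqref{mse} at $r_1<\dots<r_m$ for all $\II\in\CC_{m-1}$. Then
\[
\sup_{\II\in\CC_{m-1}}\meq\ge\Bigl(1-\frac1\beta\Bigr)^2\Sigma-\frac{m\beta}N .
\]
\end{lemma}

\begin{proof}
We may assume that the supremum is finite. Let $V_j=\vol(\BB_{r_j})$, $V_0=0$ and $D_j=V_j-V_{j-1}$.

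Partition $\mathbb R^d$ into $M$ cones that meet $\BB_1$ in equal volumes. This is possible because the polar angle of the first two coordinates has a continuous distribution. The sets $\BB_{r_1},\dots,\BB_{r_{m-1}}$ cut $\mathbb R^d$ into $m$ layers, the last of them unbounded. The cones cut each layer into $M$ cells.

Let $\theta_1,\dots,\theta_m$ be independent with the law $\mathrm{Beta}(\alpha,\alpha)$, where $\alpha=(\beta-1)/2$. Given these, assign to each cell of layer $j$ an independent Bernoulli value with mean $\theta_j$. This defines a random requirement in $\CC_{m-1}$. Expectations below include this randomness.

The quantity $\phi_i=\sum_{j\le i}D_j\theta_j/V_i$ satisfies $\EE[(\PP(r_i)-\phi_i)^2]\le1/(4M)$. By Minkowski's inequality,
\begin{equation}\label{risk}
\EE\bigl[(\hP(r_i)-\phi_i)^2\bigr]\le\frac1{4N_M},\qquad N_M=(N^{-1/2}+M^{-1/2})^{-2}.
\end{equation}

Suppose that the algorithm examines $n_j$ distinct cells of layer $j$, of which $s_j$ have value $1$. For a fixed seed, the likelihood of its sequence of answers is $\prod_j\theta_j^{s_j}(1-\theta_j)^{n_j-s_j}$. Given the seed and the answers, the $\theta_j$ are therefore independent with laws $\mathrm{Beta}(\alpha+s_j,\alpha+n_j-s_j)$. If $\bar\theta_j$ is the posterior mean and $\gamma_j=\bar\theta_j(1-\bar\theta_j)$, the posterior variance is $\gamma_j/(n_j+\beta)$. Since $\gamma_j\le\frac14$, Jensen's inequality gives
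\[
\EE[\sqrt{\gamma_j}]\ge2\EE[\gamma_j]\ge2\EE[\theta_j(1-\theta_j)]=\frac12\Bigl(1-\frac1\beta\Bigr).
\]
Put $e_j=\EE[n_j]+\beta$. By the Cauchy--Schwarz inequality, the mean posterior variance of $\theta_j$ is at least $(1-1/\beta)^2/(4e_j)$. The left side of \eqref{risk} is at least the mean posterior variance of $\phi_i$. With $N'=(1-1/\beta)^2N_M$, we conclude that
\begin{equation}\label{partial}
\sum_{j\le i}\frac{N'D_j^2}{e_j}\le V_i^2=\sum_{j\le i}(V_j^2-V_{j-1}^2),\qquad i=1,\dots,m.
\end{equation}

The numbers $c_j=1/(V_j+V_{j-1})$ are positive and decreasing, and $\sum_jc_jD_j=\Sigma$. Summation by parts in \eqref{partial} gives
\[
\sum_jc_j^2\frac{N'D_j^2}{e_j}\le\sum_jc_j^2(V_j^2-V_{j-1}^2)=\Sigma .
\]
Since $e_j/N'\ge2c_jD_j-c_j^2N'D_j^2/e_j$, it follows that $\sum_je_j\ge N'\Sigma$. The mean number of simulations is thus at least $N'\Sigma-m\beta$. Letting $M\to\infty$ proves the lemma.
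\end{proof}

We turn to the three statements of the theorem.

{\it Statement (I).} On $\CC_k$ we have $\kappa\le\min(k,L/\ln2)$, so the upper bound follows from Theorem \ref{main}. For the lower bound, let $k'=\min(k,\lfloor L\rfloor)$. Take the geometric grid with $k'+1$ points from $a/\lambda$ to $a$, or the single point $a$ if $k'=0$. Then $\Sigma\ge(k'+1)\tanh\frac12$. Lemma \ref{bayes} with $\beta=2$ gives
\[
m^*(k)\ge(k'+1)\Bigl(\frac14\tanh\frac12-\frac2{64}\Bigr)\ge\frac{k'+1}{12}.
\]
Hence $1+\min(k,L)\le2(k'+1)\le24\,m^*(k)$. By Lemma \ref{thin} and $m^*(k)\ge\frac1{12}$,
\[
\frac L{\sqrt N}\le\frac{16}3m^*(k)+\frac4N\le7\,m^*(k).
\]
Adding these two inequalities proves (I).

{\it Statement (III).} Apply Lemma \ref{bayes} with $\beta=\sqrt N$, and use $\Sigma\le m$.

{\it Statement (II).} The upper bound is Theorem \ref{half}(I). For the lower bound, apply (III) to the geometric grid with $k=\lceil LN^{1/6}\rceil$ intervals. Since $\tanh t\ge t-t^3/3$ for $t\ge0$,
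\[
m^*(\infty)\ge1+\frac L2-\frac{L^3}{24k^2}-\frac{3(k+1)}{\sqrt N}
\ge1+\frac L2-\Bigl(6+\frac{73}{24}L\Bigr)N^{-1/3}.
\]
This implies (II).

\section{Proof of Theorem \ref{ray}}\label{appRay}

The string and the weights are fixed throughout. Let $J$ be a node inside a piece $P$ of $I$. In the call $\Est(I)$, the node $J$ enters $W$ exactly when $s\in J$, $\chi(s)\ne c_P$, and the tests at all nodes $J'$ with $J\subsetneq J'\subseteq P$ return $c_P$. Hence
\begin{equation}\label{visit}
\Pr\{J\in W\}=\frac{|J|}{|I|}\,\pi(I,J).
\end{equation}
For $x\in P$, the terms \eqref{pi} telescope:
\begin{equation}\label{tele}
\sum_{J\ni x}\pi(I,J)=1-\prod_{x\in J\subseteq P}\bigl(1-p(J,c_P)\bigr)\le1 .
\end{equation}
Equality holds if $\chi(x)\ne c_P$, because the factor for the leaf containing $x$ then vanishes.

By \eqref{tele}, $\pi$ is a substochastic transition matrix on the nodes containing $x$. It moves only to strictly smaller nodes, so $\mu_J$ is the probability that the chain started at the root visits $J$. In particular,
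\begin{equation}\label{mu1}
\mu_J\le1 .
\end{equation}

\begin{lemma}\label{moments}
For every node $I$ and every $x\in I$, $\EE[\Est(I)(x)]=\chi(x)$. If $I$ is a root, then $\Var[\Est(I)(x)]\le U(x)$.
\end{lemma}

\begin{proof}
We argue upward from the leaves, where the output is exact. Let $x$ lie in the piece $P$ of $I$. By induction, the conditional mean of $\Est(I)(x)$ given $G$ and $W$ is
\begin{equation}\label{cond}
g(x)+(\chi(x)-c_P)\sum_{J\in W,\ J\ni x}\frac{|I|}{|J|}.
\end{equation}
The first term has mean $c_P$. By \eqref{visit} and the equality case of \eqref{tele}, the second has mean $\chi(x)-c_P$. This proves the first claim.

The two terms of \eqref{cond} are independent, and $\Var[g(x)]\le b_I(x)$. The summands $|I|/|J|$ are distinct powers of two, so each exceeds the sum of the smaller ones. The square of their sum is therefore at most three times the sum of their squares.

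Write $\sigma_I^2=\Var[\Est(I)(x)]$. The recursive calls are conditionally independent. The law of total variance and \eqref{visit} give
\[
\sigma_I^2\le b_I(x)+\EE\sum_{J\in W,\ J\ni x}\frac{|I|^2}{|J|^2}(3+\sigma_J^2)
=b_I(x)+\sum_{J\ni x}\frac{|I|}{|J|}\pi(I,J)(3+\sigma_J^2).
\]
Thus $F_I=(3+\sigma_I^2)/|I|$ satisfies
\[
F_I\le\frac{3+b_I(x)}{|I|}+\sum_{J\ni x}\pi(I,J)F_J ,
\]
and this also holds at the leaf containing $x$. Iterating from the root $I$ yields $\sigma_I^2\le F_I\le U(x)$.
\end{proof}

The next lemma is the reason that no logarithm appears, since its bound does not involve the height of the forest.

\begin{lemma}\label{count}
$\sum_J\mu_J\le\lceil K\rceil+4k(\xi)$.
\end{lemma}

\begin{proof}
Define $R(I)=\sum_J\pi(I,J)(1+R(J))$, so that $R=0$ on leaves. Expanding both $\mu$ and $R$ as sums over decreasing chains of nodes shows that
\begin{equation}\label{roots}
\sum_J\mu_J=\sum_{I\text{ a root}}(1+R(I)).
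\end{equation}
For a color $c$, put $A(J,c)=p(J,c)$ if $J$ is a leaf. If $J$ has halves $J^-$ and $J^+$, put
\begin{equation}\label{Arec}
A(J,c)=p\,(1+R(J))+(1-p)\bigl(A(J^-,c)+A(J^+,c)\bigr),\qquad p=p(J,c).
\end{equation}
Comparison with \eqref{pi} shows that $R(I)=\sum_PA(P,c_P)$, where the sum runs over the pieces of $I$.

For $J=[u,v)$, let $k_J$ be the number of jumps of $\chi$ in $(u,v]$. It is additive under subdivision. We prove by simultaneous induction from the leaves that
\begin{align}
R(J)&\le\begin{cases}4k_J-4&\text{if $J$ is odd},\\
4k_J-2p(J,\chi(u))&\text{if $J$ is even},\end{cases}\label{Rb}\\
A(J,c)&\le\begin{cases}4k_J+p(J,c)&\text{if }\chi(u)=\chi(v)\ne c,\\
4k_J-p(J,c)&\text{otherwise}.\end{cases}\label{Ab}
\end{align}

Let $J$ be a leaf. Then $R(J)=0$ and $p(J,\chi(u))=0$. Also $k_J=1$ if $J$ is odd and $k_J=0$ if it is even. This gives \eqref{Rb}. Inequality \eqref{Ab} is immediate in its first case and when $p(J,c)=0$. In the remaining case $\chi(u)\ne c=\chi(v)$, and it reads $1\le3$.

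Now suppose that $J$ is not a leaf. We shall use $p(J^-,c)+p(J^+,c)=2p(J,c)$. If $J$ is even, each half has an endpoint with value $\chi(u)$. Adding the second case of \eqref{Ab} for the two halves gives \eqref{Rb}. If $J$ is odd, each even piece has $A(P,c_P)\le4k_P$, while the last piece has $A(P,c_P)=0$ and $k_P=1$. This also gives \eqref{Rb}.

To prove \eqref{Ab} for $J$, write $p=p(J,c)$. By induction,
\[
A(J^-,c)+A(J^+,c)\le4k_J+2p.
\]
There are three cases in \eqref{Arec}.
\begin{description}
\item[Case (1)] $\chi(u)=\chi(v)=c$. Here $A(J^-,c)+A(J^+,c)=R(J)$, so
\[
A(J,c)=p+R(J)\le4k_J-p.
\]
\item[Case (2)] $J$ is odd. Then
\[
A(J,c)\le4k_J-3p+2p(1-p)\le4k_J-p.
\]
\item[Case (3)] $\chi(u)=\chi(v)\ne c$. Here $p(J,\chi(u))=1-p$, so
\[
A(J,c)\le4k_J+p\bigl(1-2(1-p)\bigr)+2p(1-p)=4k_J+p.
\]
\end{description}
This closes the induction. In particular $R(I)\le4k_I$ for each of the $\lceil K\rceil$ roots, and \eqref{roots} proves the lemma.
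\end{proof}

We can now prove the theorem. Statement (I) is Lemma \ref{moments}.

For (II), put $\beta_h=(3/2)^{h-1}-1$. This sequence is increasing, and $\sum_{h\ge1}2^{-h}\beta_h=1$. The depths of the pieces of a node $I$ are $1,2,\dots,H,H$ for some $H\ge1$. Hence
\[
\frac1{|I|}\int_Ib_I=\sum_{h\le H}2^{-h}\beta_h+2^{-H}\beta_H\le1.
\]
By \eqref{U}, Lemma \ref{count} and $\nu_j<4|\Lambda_j|$,
\[
\sum_j\nu_jU_j\le4\int U\le16\sum_I\mu_I\le16\,(K+1+4k(\xi)).
\]
If $I\supset\Lambda_j$ has length $2^h|\Lambda_j|$ with $h\ge1$, then $b_I\le\beta_h$ on $\Lambda_j$. By \eqref{mu1},
\[
|\Lambda_j|\,U_j\le3\sum_{h\ge0}2^{-h}+\sum_{h\ge1}2^{-h}\beta_h=7,
\]
and so $\nu_jU_j\le28$.

For (III), it follows from \eqref{visit}, by induction from the roots, that the expected number of calls at a node $J$ is $|J|\mu_J\le\mu_J$. Apart from its recursive calls and its tests $\chi(z)$, a call uses at most two reads in Step (1) and on average at most $\EE[G]=3$ in Step (2). In Step (3) it uses on average at most $\sum_{h\ge1}h2^{-h}=2$ reads to find the piece containing $s$, and one more for $\chi(s)$. Each test $\chi(z)$ corresponds to exactly one recursive call, to which we charge it. The expected total is therefore at most $9\sum_J\mu_J$, and Lemma \ref{count} gives (III).

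\section{Proof of Theorem \ref{band}}\label{appBand}

Take the geometric grid with $m$ points from $a/\lambda$ to $a$, so that $d\ln(r_{i+1}/r_i)\le\epsilon/2$. Lemma 2 of \cite{CZA} states that, for any requirement and $0<r<r'$,
\[
|\PP(r')-\PP(r)|\le1-(r/r')^d .
\]
The right side is at most $d\ln(r'/r)$. Hence $|\PP(r)-\PP(r_i)|\le\epsilon/2$ on $[r_i,r_{i+1}]$.

Run the radial algorithm $H=\lceil8\ln(m/\delta)\rceil$ times independently with $N=\lceil4/\epsilon^2\rceil$. Let $\widetilde\PP(r_i)$ be a median of the $H$ outputs at $r_i$, and put $\widetilde\PP(r)=\widetilde\PP(r_i)$ on $[r_i,r_{i+1})$.

By Chebyshev's inequality, one run errs by more than $\epsilon/2$ at $r_i$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-H/8}\le\delta/m$. A union bound over the grid gives the stated confidence. By Theorem \ref{main}, the expected cost is at most $CH\bigl((1+\kappa)N+L\sqrt N\bigr)$, which has the stated order.

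\end{document}
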